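# Intruding Memories Limit Optimal Firing in Sparsely-connected Low-activity Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Threshold-Sigmoid (TS) of Meilijson and Ruppin maximizes the signal-to-noise ratio of a low-activity Hebbian network over one iteration. We ask how much of this performance can be sustained. We study randomly diluted networks, in the limit of large size and then large connectivity, whose neurons share a possibly time-dependent function of the current input field.

For $\pm1$ memories, consider nondecreasing functions, such as the TS, under which at most a fraction $0.158\ldots$ of the neurons fire with each sign. We prove that an arbitrarily small contamination of the cue by other memories makes them forget the cued memory completely. Among functions that keep a given performance level as an attractor, the optimum is a thresholded *slanted* sigmoid. As the activity level $\rho$ tends to zero, its capacity is asymptotic to $\frac29\rho\log\frac1\rho$, one ninth of the signal-to-noise prediction for the TS, while nondecreasing functions have capacity only $2.326\ldots\rho$.

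For $\{0,1\}$ memories with fixed coding level $p<1/2$, no contamination is needed. With $K$ inputs per neuron, regular nondecreasing functions that activate a fraction less than $p/2$ of the neurons fall below an explicit signal-to-noise ratio within $O(\log K)$ iterations.

## 1 Introduction

The performance of sparsely-connected associative memories is commonly computed from the overlap of the network's state with the cued pattern, treating all other patterns as noise [Derrida *et al.*, 1987, Treves and Rolls, 1991, Schönsberg *et al.*, 2021]. Within this approach, [Meilijson and Ruppin, 1996] optimized the activation function under a bound on activity. They found the *Threshold-Sigmoid (TS)*, a sigmoid from which a constant is subtracted, and pointed out its resemblance to cortical frequency-current curves. Their optimization concerns a single iteration, on the grounds that sparse connectivity and low activity allow iterations to be treated separately.

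In this work we determine how far that optimum extends to sustained recall. A high threshold favors neurons on which the cued memory agrees with other memories. It therefore amplifies small overlaps with those memories more strongly than the overlap with the cued one. We call this effect *intrusion*. It concerns population averages, so our bounds apply whether or not individual firing rates ever settle.

Linear stability of retrieval states and mixtures has been analyzed for particular models [Amit *et al.*, 1985, Roudi and Treves, 2003, Roudi and Latham, 2007, Betteti *et al.*, 2024]. In particular, Roudi and Treves found that mixtures of binary patterns can persist in threshold-linear networks. The criterion $|r|<1$ used below is of this familiar kind, and has a counterpart in independent component analysis [Hyvärinen and Oja, 1998]. Non-monotone neurons were proposed in [Morita, 1993], and the slanted sigmoid was derived in [Meilijson and Ruppin, 1994] as an optimal signal over two iterations. What is new here, to our knowledge, are the sharp bounds over whole classes of activation functions and the two theorems on forgetting.

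Section 2 describes the evolution of the overlaps. Section 3 treats monotone signals in *symmetric-coded* networks. Section 4 finds the optimal signal without monotonicity, and its capacity. Section 5 turns to *firing/quiescent* networks, where intrusion starts by itself.

## 2 Signaling in the Presence of Other Memories

### 2.1 The Model

The network has $N$ neurons and stores patterns $\xi^0,\ldots,\xi^M$, of which $\xi^0$ is cued. Their entries are independent, equal to $1$ with probability $p$ and to $0$ otherwise. Following [Tsodyks and Feigel'man, 1988], up to scale, let

$$x_i^\mu=\frac{\xi_i^\mu-p}{\sqrt{p(1-p)}},\qquad W_{ij}=\sum_{\mu=0}^M x_i^\mu x_j^\mu. \tag{1}$$

In the symmetric-coded case $p=1/2$, so $x_i^\mu=\pm1$, and signals may have either sign. In the firing/quiescent case signals are nonnegative.

Each neuron receives input from $K$ others, chosen uniformly at random, independently for different neurons, and then kept fixed. The dynamics are

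$$h_i(t)=\frac1K\sum_{j\to i}W_{ij}a_j(t),\qquad a_i(t+1)=F_t(h_i(t)). \tag{2}$$

The $F_t$ are arbitrary functions of bounded variation, so any adjustment of gain and threshold is allowed. We exclude the trivial case of a completely silent network. The cue $a_i(0)$ is a bounded function of $\mathbf x_i=(x_i^0,\ldots,x_i^M)$ and of private noise.

We first let $N\to\infty$ with $K,M,t$ fixed. The neurons that influence neuron $i$ then form a tree, so its $K$ input pairs $(\mathbf x_j,a_j(t))$ are i.i.d. and independent of $\mathbf x_i$. Next we let $K\to\infty$ with $M=\lfloor\alpha K\rfloor$, where $\alpha>0$ is the *load*. Successive fields of a neuron are not assumed independent.

Dropping the neuron's index, write

$$x=x^0,\qquad m=E[xa],\qquad m_\mu=E[x^\mu a],\qquad q=Ea^2,\qquad U=\sum_{\mu\ge1}m_\mu x^\mu .$$

Primes on state variables denote the next iteration. The *activity level* is $(E|a|)^2/Ea^2$, the quantity that fixes the TS threshold in [Meilijson and Ruppin, 1996]. It is at most the *firing fraction* $P(a\ne0)$.

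Throughout, $Z$ is an independent standard normal variable with density $\varphi$ and distribution function $\Phi$. We put $\bar\Phi=1-\Phi$ and $\Lambda=\bar\Phi/\varphi$. Since $\Lambda(\theta)=\int_0^\infty e^{-\theta y-y^2/2}dy$, the function $\Lambda$ is decreasing and convex.

We use the Berry–Esseen theorem in the following form. Replacing a sum of independent variables by a Gaussian with the same mean and variance $\sigma^2$ changes the expectation of a function $g$ by at most $C\,TV(g)\,\sigma^{-3}$ times the sum of the third absolute central moments. Here $TV$ denotes total variation.

The first proposition is a uniform version of the recursion of [Derrida *et al.*, 1987].

**Proposition 1.**

Let $|a|$, $|F|$ and $TV(F)$ be bounded by a constant, and let $q$ be bounded away from zero. As $K\to\infty$, replacing the field by

$$h=mx+U+\sqrt{\alpha q}\,Z \tag{3}$$

changes $m'$, $q'$ and $U'$ (the last in $L^2$) by amounts tending to zero uniformly.

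**Proof:**

Given the receiving neuron's vector $\mathbf x$, its field is a sum of $K$ i.i.d. terms. The sum has mean $mx+U$ and variance

$$\big[\mathbf x^T\Gamma\mathbf x-(mx+U)^2\big]/K,\qquad \Gamma=E[a_j^2\,\mathbf x_j\mathbf x_j^T].$$

The matrix $\Gamma$ has bounded operator norm and trace $qM+O(\sqrt M)$. Hence $Var(\mathbf x^T\Gamma\mathbf x)\le C\,\mathrm{tr}\,\Gamma^2=O(M)$. Also $E(mx+U)^2\le q$ by Bessel's inequality. The conditional variance is therefore $\alpha q+o(1)$ in probability.

The third absolute moments sum to $O(M^{3/2}/K^2)\to0$. By Berry–Esseen, the conditional expectations of $F(h)$ and $F(h)^2$ given $\mathbf x$ differ from those under (3) by $o(1)$ in $L^2$. Bessel's inequality transfers this estimate to the overlaps. □

Suppose the cue depends on $x^0,\ldots,x^k$ and, piecewise continuously, on $Y=M^{-1/2}\sum_{\mu>k}x^\mu$. By exchangeability,

$$U=\sum_{\mu=1}^k m_\mu x^\mu+sY$$

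at all times, and $Y$ becomes an independent standard normal variable. By induction, each fixed iteration is described by the *limit dynamics*: $h$ is given by (3), $m'=E[xF(h)]$, $q'=EF(h)^2$, and $U'$ is the orthogonal projection of $F(h)$ on the span of $x^1,\ldots,x^k,Y$. Unless a finite $K$ is specified, our statements concern these dynamics.

### 2.2 When is Retrieval an Attractor?

Define the total noise $\tau$, the *signal-to-noise ratio* $u$ and the *intrusion ratio* $R$ by

$$\tau^2=EU^2+\alpha q,\qquad u=m/\tau,\qquad R=\|U\|_2/m,$$

where $m>0$. Then

$$u^{-2}=R^2+\alpha q/m^2. \tag{4}$$

In particular $u\le1/R$, and $u\le\alpha^{-1/2}$ because $m^2\le q$.

Write $z=h/\tau$ and $F(h)=f(z)$. When $U=sY$, we have $z=ux+\zeta$, where $\zeta$ is standard normal and independent of $x$. In a symmetric-coded network the fraction of correct Bayesian decisions is then $\Phi(u)$. Since $E[Y|\zeta]=(s/\tau)\zeta$,

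$$R'=|r|\,R,\qquad r=r(f,u)=\frac{u\,E[\zeta f(z)]}{E[xf(z)]}. \tag{5}$$

Signal-to-noise analysis amounts to setting $R=0$.

A *policy* chooses $f$ as a function of the current state $(m,U,q)$. A level $u_*>0$ is an *attractor* of the policy if $(u,R)=(u_*,0)$ is asymptotically stable. That is, trajectories starting sufficiently close to this point stay as close as prescribed, and converge to it. The *capacity* at activity $\rho$ is the supremum of the loads at which some policy with activity level at most $\rho$ has an attractor.

Call $f$ *admissible* at $u$ if, for $z=ux+\zeta$,

$$Ef^2\le1,\qquad E|f|\le\sqrt\rho. \tag{6}$$

These are the two constraints under which the TS maximizes $E[xf]$.

**Proposition 2.**

(a) Suppose $u_*$ is an attractor at activity $\rho$. Then there are $u_n\to u_*$ and positive multiples $f_n$ of functions used by the policy, admissible at $u_n$, such that $|r(f_n,u_n)|<1$ and $E[xf_n]\to\sqrt\alpha\,u_*$.

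(b) Suppose $f$ has bounded variation, is admissible at $u_*$, and satisfies $|r(f,u_*)|<1$ and $E[xf]>\sqrt\alpha\,u_*$. Then $u_*$ is an attractor of a policy with activity level at most $\rho$. The policy only adds to $f$ a nonnegative nondecreasing ramp, supported as far to the right as we wish. For all sufficiently large finite $K$, it keeps a network started near $(u_*,0)$ near that point for all time.

**Proof:**

(a) Start near $(u_*,0)$ with $U=sY\ne0$. Since $R_t\to0$, some iteration has $|r|<1$. Normalize its function to $Ef^2=1$, which makes it admissible. By (4),

$$(E[xf])^2=\alpha/(u'^{-2}-R'^2).$$

Now let the starting point approach $(u_*,0)$.

(b) Let $e$ be the positive multiple of $\min\{(z-\Theta)_+,1\}$ with $Ee^2=1$ at $u_*$, and let $f_c=f+ce$. By Cauchy–Schwarz, $Ee$, $E[xe]$, $E[\zeta e]$ and $E[fe]$ tend to zero as $\Theta\to\infty$. Fix $c_1>E[xf]/(\sqrt\alpha u_*)$, and then take $\Theta$ large. Uniformly in $0\le c\le c_1$, the quantities $E[xf_c]$, $E|f_c|$ and $r(f_c,u_*)$ are as close as we wish to their values at $c=0$, and $Ef_c^2$ is as close as we wish to $Ef^2+c^2$.

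Consider a state near $(u_*,0)$. Put $V=U/\tau$ and $v=\|V\|_2=uR$. The function $G(y)=Ef_c(y+\sqrt{1-v^2}Z)$ has uniformly bounded derivatives, so

$$G(ux+V)=G(ux)+G'(ux)V+O(V^2).$$

We have $EV^4\le Cv^4$, whatever the number of terms in $V$. Projection therefore gives $U'=E[G'(ux)]V+O(v^2)$ in $L^2$. At $(u_*,0)$ the coefficient $E[G'(ux)]$ equals $E[\zeta f_c]$. Hence, in a small neighborhood, $R'\le r_1R$ for a fixed $r_1<1$ and all $c\in[0,c_1]$.

By (4), $u'>u_*$ at $c=0$ and $u'<u_*$ at $c=c_1$. Let the policy choose $c$ so that $u'=u_*$. Then $q'=m'^2(u_*^{-2}-R'^2)/\alpha$ exceeds $1$ by a fixed margin, while $E|f_c|$ exceeds $\sqrt\rho$ by as little as we wish. The activity level is thus below $\rho$, and $R_t$ decays geometrically.

At finite $K$, Proposition 1 gives $u'=u_*+o(1)$ and $R'\le r_1R+o(1)$, uniformly in time. This proves the last assertion. □

## 3 Monotone Signaling in Low-activity Symmetric-coded Networks

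In this section and the next, $x=\pm1$. For the step function $1\{z>\theta\}$,

$$E[x1\{z>\theta\}]=\int_0^u\psi_\theta(v)\,dv,\qquad E[\zeta1\{z>\theta\}]=\psi_\theta(u), \tag{7}$$

where

$$\psi_\theta(v)=\tfrac12[\varphi(\theta-v)+\varphi(\theta+v)]=\varphi(\theta)e^{-v^2/2}\cosh\theta v.$$

By symmetry, the step $-1\{z<-\theta\}$ has the same two expectations. Every bounded nondecreasing $f$ is a positive mixture of such steps and of constants, through

$$f=\int_0^\infty\big(1\{f>y\}-1\{f<-y\}\big)\,dy. \tag{8}$$

### 3.1 The Loss of the Cued Memory

Take a perfect cue, and replace a random fraction $\epsilon$ of its entries by $\mathrm{sign}(Y)$, the majority vote of the other memories. Then $m=1-\epsilon$ and $U=\epsilon\sqrt{2/\pi}\,Y$. We show that any $\epsilon>0$ suffices to destroy recall.

**Theorem 1.**

Let the cue have $m>0$ and $U=sY\ne0$. Suppose that every $F_t$ is nondecreasing, and that for every $t\ge1$,

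$$P(a(t)>0)\le\bar\Phi(1),\qquad P(a(t)<0)\le\bar\Phi(1).$$

Then, at every load, the fraction of correct decisions tends to $1/2$. For each $\delta>0$, at most $C(\alpha,\delta)\,(1+\log^+(1/R_0))$ iterations have $u_t\ge\delta$. The conclusion fails if $\bar\Phi(1)=0.158\ldots$ is replaced by any larger constant.

**Proof:**

We first examine a single step.

**Lemma 1.1.**

If $u>0$ and $P(z>\theta)\le\bar\Phi(1)$, then $\psi_\theta$ is strictly increasing on $[0,u]$.

**Proof:**

The hypothesis forces $\theta>0$, so $\frac12[\bar\Phi(\theta-v)+\bar\Phi(\theta+v)]$ increases with $v\ge0$. It is therefore at most $P_1=\bar\Phi(1)$ for all $v\in[0,u]$. Taking $v=0$ gives $\theta\ge1$.

Fix $v\in(0,u]$ and put $a=\theta-v$, $b=\theta+v$. With $y(P)=\bar\Phi^{-1}(P)$,

$$2\psi_\theta'(v)=a\varphi(a)-b\varphi(b)=\int_a^b(y^2-1)\varphi(y)\,dy=\int_{\bar\Phi(b)}^{\bar\Phi(a)}\big(y(P)^2-1\big)\,dP.$$

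This is positive if $a\ge1$. Otherwise write $\bar\Phi(a)=P_1+\eta$ with $\eta>0$, so that $\bar\Phi(b)\le P_1-\eta$. The integrand is positive below $P_1$, so the integral is at least the integral over $[P_1-\eta,P_1+\eta]$. The latter is positive, because the integrand vanishes at $P_1$ and has second derivative $2(1+y^2)/\varphi(y)^2>0$. □

By (7) and the lemma, every step in the decomposition (8) has $r>1$. If $\theta>u$, then

$$\int_0^u\psi_\theta\le\tfrac12\bar\Phi(\theta-u)\le\frac{\psi_\theta(u)}{\theta-u},$$

so $r\ge u(\theta-u)$. This handles large $\theta$. By compactness there is therefore $c>0$ such that all these steps have $r\ge1+c$ when $\delta\le u\le\alpha^{-1/2}$. The same bounds hold for $f$, whose $r$ is a weighted average of those of its steps.

Thus $R_t$ never decreases, and it is multiplied by at least $1+c$ whenever $u_t\ge\delta$. But $u_t\ge\delta$ requires $R_t\le1/\delta$. This gives the stated number of iterations, and $u_t\to0$.

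For sharpness, take $f=\mathrm{sign}(z)1\{|z|>\theta\}$ with $\theta$ slightly below $1$. Since $\psi_\theta''(0)=(\theta^2-1)\varphi(\theta)<0$, we have $0<r<1$ for small $u$. At a small enough load, Proposition 2(b), with $\rho=1$, gives an attractor. Its functions are nondecreasing and have the same firing set as $f$. □

In particular, no schedule of gains and thresholds saves a TS network in which at most $31.7\%$ of the neurons fire.

### 3.2 The Capacity of Monotone Signals

A bound on the activity level is weaker than a bound on the firing fraction, since a few strong signals can make the activity level small. Monotone attractors then exist, and their capacity can be found exactly.

**Theorem 2.**

For $0<\rho\le2\bar\Phi(1)$, the capacity of policies that use only nondecreasing functions is

$$\rho/\Lambda(1)^2=2.326\ldots\rho.$$

**Proof:**

For the lower bound, fix $0<\theta<1$ and take

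$$f=\sqrt\rho\;\mathrm{sign}(z)1\{|z|>\theta\}/P(|z|>\theta).$$

This function is admissible, and has $0<r<1$ for small $u$. Also $E[xf]/u\to\sqrt\rho/\Lambda(\theta)$ as $u\to0$. Apply Proposition 2(b), and let $\theta\uparrow1$.

The upper bound follows from Proposition 2(a) and the next lemma.

**Lemma 2.1.**

If $f$ is bounded and nondecreasing, $E[xf]>0$ and $r(f,u)\le1$, then $E[xf]\le u\,E|f|/\Lambda(1)$.

**Proof:**

The claim is immediate for $u\ge\Lambda(1)=0.655\ldots$, so assume $u^2<1/2$. In (8), discard the constant layers and replace each threshold $\theta$ by $|\theta|$. This preserves $E[xf]$ and $r$, and does not increase $E|f|$.

Rescale $f$ so that its mixing measure, weighted by $\varphi(\theta)$, is a probability measure, and denote averages under it by $\langle\cdot\rangle$. Put $w(v)=e^{-v^2/2}$ and $Q(v)=\langle\cosh\theta v\rangle-1$. Then

$$E[xf]=\int_0^uw(1+Q)\,dv,\qquad E|f|=\langle\Lambda(\theta)\rangle+\int_0^uw\,\langle\sinh\theta v\rangle\,dv. \tag{9}$$

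By (7), the condition $r\le1$ says that $\int_0^uv\,[w(1+Q)]'\,dv\le0$. The power series of $Q$ gives $vQ'\ge2Q$, so

$$(2-u^2)\int_0^uwQ\,dv\le\int_0^uv^2w\,dv. \tag{10}$$

Since $w(1+v^2/2)\le1$, it follows that

$$E[xf]\le\int_0^uw\,(1+\tfrac23v^2)\,dv\le\int_0^u(1+\tfrac16v^2)\,dv=u(1+u^2/18). \tag{11}$$

Since $Q\ge\langle\theta^2\rangle v^2/2$, inequality (10) also gives

$$\langle\theta\rangle\le(1-u^2/2)^{-1/2}\le1+u^2/2.$$

Let $c=\int_0^uvw\,dv=1-e^{-u^2/2}$, so that $7u^2/16\le c\le1/4$. In (9), use $\sinh\theta v\ge\theta v$ and the tangent to $\Lambda$ at $1$, whose slope is $\Lambda(1)-1$. As $0<1-\Lambda(1)-c<0.35$,

$$E|f|\ge\Lambda(1)+c-\big(1-\Lambda(1)-c\big)\big(\langle\theta\rangle-1\big)\ge\Lambda(1)+u^2/4.$$

Comparison with (11) proves the lemma, and with it Theorem 2. □

## 4 Optimal Signaling in Low-activity Symmetric-coded Networks

### 4.1 The Optimality of the Thresholded Slanted Sigmoid

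We now drop monotonicity. Let $T(z)=E[x|z]=\tanh uz$ be the Bayesian sigmoid. Then $E[xf]=E[Tf]$ and $E[\zeta f]=E[(z-uT)f]$. When $E[xf]>0$, the condition $r\le1$ therefore reads

$$E[Df]\le0,\qquad D(z)=uz-(1+u^2)T(z). \tag{12}$$

Let $S(u,\rho)$ be the supremum of $E[xf]$ under (6) and (12). For $\nu\ge0$, define the slanted sigmoid

$$g_\nu(z)=T(z)-\nu D(z)=(1+\nu+\nu u^2)\,T(z)-\nu uz.$$

**Theorem 3.**

The level $u$ is an attractor of some policy with activity level at most $\rho$ if $\alpha u^2<S(u,\rho)^2$, and of none if $\alpha u^2>S(u,\rho)^2$. The supremum $S$ is attained by

$$f^*\propto\mathrm{sign}(g_\nu)\,\max(|g_\nu|-d,0) \tag{13}$$

for some $\nu,d\ge0$. If the TS for $(u,\rho)$ has firing fraction at most $2\bar\Phi(1)$, then $\nu>0$.

**Proof:**

For $f$ satisfying (6) and (12), and any $\nu,d\ge0$, Cauchy–Schwarz gives

$$E[Tf]\le E[g_\nu f]\le\|(|g_\nu|-d)_+\|_2+d\sqrt\rho=:H(\nu,d). \tag{14}$$

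The function $H$ is continuous and tends to infinity with $\nu+d$, so it has a minimizer.

The norm in (14) vanishes only when $\nu=0$ and $d\ge\sup T=1$. Such a point is not a minimizer, since for small $\eta>0$,

$$H(0,1-\eta)\le\eta\,P(|T|>1-\eta)^{1/2}+(1-\eta)\sqrt\rho<\sqrt\rho.$$

Hence $H$ is differentiable at its minimizer. Let $f^*$ be (13) there, normalized to $Ef^{*2}=1$. The first-order conditions are

$$\partial_dH=\sqrt\rho-E|f^*|\ge0,\qquad\partial_\nu H=-E[Df^*]\ge0,$$

with equality when the corresponding variable is positive. So $f^*$ is feasible and makes both inequalities in (14) equalities. Thus $S=\min H$.

If $\nu=0$, then $f^*$ is the TS and satisfies $r\le1$. By Lemma 1.1, its firing fraction then exceeds $2\bar\Phi(1)$.

Suppose $u$ is an attractor. Apply (14), with the minimizing $\nu,d$, to the functions of Proposition 2(a). Since $H$ is continuous in $u$, we obtain $\sqrt\alpha\,u\le S$.

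Conversely, suppose $\sqrt\alpha\,u<S$. We have $0<r(f^*,u)\le1$, because $r=1$ if $\nu>0$, and $f^*$ is nondecreasing otherwise. Take a convex combination of $f^*$ with the admissible function $-\sqrt\rho\,\mathrm{sign}(D)$, giving the latter a small weight. Set the result to zero outside a large interval. This gives an admissible function of bounded variation with $0<r<1$ and $E[xf]>\sqrt\alpha\,u$, so Proposition 2(b) applies. □

When $\nu,d>0$, the optimal neuron is silent for weak fields and fires according to its belief for intermediate ones. For stronger fields it is silent again, and for the strongest it fires *against* its belief.

### 4.2 The Dependence of the Capacity on Activity

By Theorem 3, the capacity over all policies is $\alpha_*(\rho)=\sup_uS(u,\rho)^2/u^2$. Let $S_0$ be the supremum without (12), which the TS attains. The capacity that signal-to-noise analysis assigns to the TS is $\alpha_{TS}(\rho)=\sup_uS_0(u,\rho)^2/u^2$.

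**Theorem 4.**

As $\rho\to0$,

$$\alpha_{TS}(\rho)\sim2\rho\log\frac1\rho,\qquad\alpha_*(\rho)\sim\frac29\,\rho\log\frac1\rho.$$

**Proof:**

Put $b=\sqrt{2\log(1/\rho)}$, and assume $b\ge1$.

*Upper bounds.* Since $S\le S_0\le\sqrt\rho$, it suffices to consider $y=ub<3$. Choose $\nu=4/y^2$, and let

$$A(\ell)=\tanh\ell-\nu(\ell-\tanh\ell).$$

This choice mimics the cubic Chebyshev polynomial. We claim that

$$|A(\ell)|\le y/3\qquad(0\le\ell\le y). \tag{15}$$

With $T=\tanh\ell$ we have $\ell-T\ge T^3/3$, so $A\le T-\nu T^3/3\le\frac23\nu^{-1/2}=y/3$.

For the other direction, note that $(3+y^2)\sinh y-3y\cosh y$ has nonnegative Taylor coefficients. Hence $\tanh y\ge3y/(3+y^2)$, which gives $A(y)\ge-y/(3+y^2)\ge-y/3$. As $A$ is concave on $[0,y]$ and $A(0)=0$, (15) follows.

Now $g_\nu(z)=A(uz)+4b^{-2}\tanh uz$. Thus, for $|z|\le b$,

$$|g_\nu(z)|\le d:=u\,(b/3+4/b).$$

For $|z|=b+t$ with $t\ge0$,

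$$|g_\nu'(z)|\le u\big(1+4(z^2+1)/b^2\big)\le9u(1+t)^2.$$

The density of $z$ at such a point is at most $\varphi(z)e^{u|z|}\le\rho\,\varphi(t)e^{3+3t}$. Consequently

$$E(|g_\nu|-d)_+^2\le2\rho\int_0^\infty\big[9ut(1+t)^2\big]^2e^{3+3t}\varphi(t)\,dt=Cu^2\rho.$$

By (14), $S/u\le\sqrt\rho\,(b/3+O(1))$ uniformly in $u$. The same estimate with $\nu=0$ and $d=ub$ gives $S_0/u\le\sqrt\rho\,(b+O(1))$.

*Lower bounds.* For odd $f$, let $G(v)=Ef(v+Z)$. Then $E[xf]=G(u)$, and if $G'(0)>0$,

$$r=\frac{uG'(u)}{G(u)}=1+\frac{G'''(0)}{3G'(0)}u^2+O(u^4). \tag{16}$$

Here $G'(0)=E[Zf(Z)]$ and $G'''(0)=E[(Z^3-3Z)f(Z)]$.

For $\alpha_{TS}$, take $f=\rho^{-1/2}\mathrm{sign}(z)1\{|z|>\theta\}$ with firing fraction $\rho$, and let $u\to0$. This gives $\alpha_{TS}\ge\rho\theta^2$, where $2\bar\Phi(\theta)=\rho$ and so $\theta\sim b$.

For $\alpha_*$, fix a small $\delta>0$. Choose $\theta$ and an interval $I$ with left endpoint $\theta/2$ such that

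$$P(|Z|>\theta)=\rho/9,\qquad P(|Z|\in I)=(8-\delta)\rho/9.$$

As $\rho\to0$, we have $\theta\sim b$, and the length of $I$ tends to zero. Let $f$ be odd, equal to $\rho^{-1/2}$ on $I$, to $-\rho^{-1/2}$ on $(\theta,\infty)$, and to zero elsewhere on the positive axis. Then

$$G'(0)\sim\frac{6-\delta}{18}\sqrt\rho\,\theta,\qquad G'''(0)\sim-\frac{\delta}{72}\sqrt\rho\,\theta^3.$$

For each small $\rho$ and all sufficiently small $u$, this $f$ is admissible and has $0<r<1$ by (16). Hence $\alpha_*\ge G'(0)^2$. Let $\delta\to0$. □

In the last construction, eight ninths of the firing comes from moderately confident neurons. The remaining ninth comes from the most confident ones, and cancels the excess amplification of other memories. By Theorem 2, the advantage over monotone signals is unbounded, although it grows only logarithmically.

## 5 Signaling in Low-activity Firing/Quiescent Networks

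We now take nonnegative signals and a general coding level $p$. As in [Meilijson and Ruppin, 1996], performance is measured by the distance between the two conditional means of the field, in units of the noise:

$$\Delta=u/\sqrt{p(1-p)}.$$

### 5.1 Intrusion without Contamination

When $p<1/2$, a neuron that belongs to more memories has a more variable field, and so crosses a high threshold more often. This creates an intrusion of order $K^{-1/2}$, which then grows. The next theorem concerns finite $K$, with $N\to\infty$ as before.

**Theorem 5.**

Fix $p<1/2$, positive constants $\alpha,B,q_{\min}$, and $0<\beta<p/2$. Define $\theta_0>0$ by $p\bar\Phi(\theta_0)=\beta$, and fix

$$\Delta_*>\Lambda(\theta_0)/p.$$

Let the cue take values in $[0,1]$ and depend only on $\xi_i^0$ and private noise. Let the functions $F_t:\mathbb R\to[0,1]$, which may depend on $K$, be nondecreasing and Lipschitz with $TV(F_t')\le B$. Suppose that $q_t\ge q_{\min}$ for $t\ge0$, and that the firing fraction is at most $\beta$ for $t\ge1$.

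Then, for all large $K$, we have $\Delta_t<\Delta_*$ for some $t\le C\log K$. The constant $C$ depends only on the fixed parameters.

**Proof:**

By exchangeability $U=sY$, where $Y=M^{-1/2}\sum_{\mu\ge1}x^\mu$, and initially $s=0$. Put

$$\gamma=Ex^3=\frac{1-2p}{\sqrt{p(1-p)}}>0,\qquad\chi_j=\frac{d^j}{dv^j}EF(v+mx+\tau Z)\Big|_{v=0}.$$

Since $\alpha q_{\min}\le\tau^2\le1+\alpha$, the $\chi_j$ are bounded. We need the first correction to Proposition 1.

**Lemma 5.1.**

Uniformly over the states and functions allowed in the theorem,

$$s'=(\chi_1+o(1))\,s+\frac{\gamma\tau^2\chi_2/2+o(1)}{\sqrt M}. \tag{17}$$

**Proof:**

Write $h=\sum_{\mu\ge0}w_\mu x^\mu$, where the coefficients $w_\mu=K^{-1}\sum_jx_j^\mu a_j$ are independent of the receiving neuron's $\mathbf x$. The variable

$$\hat s=M^{-1/2}\sum_{\mu\ge1}w_\mu=K^{-1}\sum_jY_ja_j$$

has mean $s$ and variance at most $1/K$. Let $\mathcal G$ be the event

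$$|w_0-m|\le K^{-0.1},\qquad\max_{\mu\ge1}|w_\mu|\le K^{-0.49},\qquad\Big|\sum_{\mu\ge1}w_\mu^2-\tau^2\Big|\le K^{-0.1}.$$

We claim that $P(\mathcal G^c)=O(K^{-0.8})$. For the first two conditions this follows from Hoeffding's inequality, since $Ew_\mu=s/\sqrt M$ for $\mu\ge1$.

For the third, write $(a_jx_j^\mu)_{\mu\ge1}=\bar v+v_j$ with $Ev_j=0$. Then $|\bar v|=|s|$, and the covariance matrix of $v_j$ has norm at most $1$ and trace $qM+O(\sqrt M)$. In the expansion

$$\sum_{\mu\ge1}w_\mu^2=s^2+\frac2K\sum_j\bar v\cdot v_j+\frac1{K^2}\sum_j|v_j|^2+\frac1{K^2}\sum_{j\ne l}v_j\cdot v_l,$$

the mean is $\tau^2+O(K^{-1/2})$. The three random terms have variances $O(1/K)$, $O(M^2/K^3)$ and $O(M/K^2)$. Chebyshev's inequality proves the claim.

Now condition on coefficients in $\mathcal G$. Apply Berry–Esseen, given $x^0$, to $h$ or to $h^\mu=h-w_\mu x^\mu$ with $\mu\ge1$. The error for a test function $g$ is $O(K^{-0.49})\,TV(g)$.

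Let $\tilde F$ be the convolution of $F$ with a smooth symmetric probability kernel of width $\eta=K^{-0.4}$. Since $TV(F')\le B$,

$$\|F-\tilde F\|_\infty+TV(F-\tilde F)=O(\eta),\qquad\int|F-\tilde F|=O(\eta^2),$$

and $TV(\tilde F^{(j)})=O(\eta^{1-j})$ for $j=1,2,3$. It follows that $E|F(h)-\tilde F(h)|=O(\eta^2)$, and hence $E(F(h)-\tilde F(h))^2=O(\eta^3)$. Replacing $F$ by $\tilde F$ thus changes $E[YF(h)]$ by $O(K^{-0.6})$.

Gaussian expectations of derivatives of $\tilde F$ are evaluated by moving the derivatives onto the Gaussian density. Adding the Berry–Esseen errors gives

$$E\tilde F'(h)=\chi_1+o(1),\qquad E\tilde F''(h)=\chi_2+o(1),\qquad\sup_v|E\tilde F'''(h^\mu+v)|=O(K^{0.31}).$$

Taylor expansion of $v\mapsto E\tilde F(h^\mu+v)$ and of its first two derivatives, at $v=w_\mu x^\mu$, yields

$$E[x^\mu\tilde F(h)]=w_\mu E\tilde F'(h)+\frac\gamma2w_\mu^2E\tilde F''(h)+O(|w_\mu|^3K^{0.31}).$$

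Sum over $\mu\ge1$ and divide by $\sqrt M$. The remainders total $O(K^{-0.68})$. Thus, on $\mathcal G$, the conditional expectation of $YF(h)$ equals the right side of (17) with $\hat s$ in place of $s$.

Finally, average over the coefficients. Off $\mathcal G$, the conditional expectation is at most $1$ in absolute value. Moreover,

$$E|\hat s-s|\le K^{-1/2},\qquad E[(\hat s-s)1_{\mathcal G}]=O(K^{-0.9}).$$

This gives (17). □

Return to the theorem, and consider an iteration with $\Delta,\Delta'\ge\Delta_*$. Then $m$ and $m'$ are bounded above and away from zero. The Gaussian approximation on $\mathcal G$ also shows that $m'$ and the firing fraction are within $o(1)$ of their values for the field $mx+\tau Z$.

Decompose $F$ into steps. Let $\theta$ be the distance of a step's threshold above the mean field of neurons with $\xi^0=1$, in units of $\tau$. The bound on the firing fraction gives $\theta\ge\theta_0-o(1)$. For the Gaussian field, one step has

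$$E[xF]\le\sqrt{p(1-p)}\,\bar\Phi(\theta),\qquad\tau\chi_1=p\varphi(\theta)+(1-p)\varphi(\theta+\Delta),\qquad\tau\chi_2\ge\theta\chi_1.$$

Since $m=\tau\Delta\sqrt{p(1-p)}$ and $\Lambda$ decreases, summing over steps gives

$$\frac{m\chi_1}{m'}\ge\frac{p\Delta_*}{\Lambda(\theta_0)}-o(1),\qquad\tau\chi_2\ge(\theta_0-o(1))\chi_1.$$

The first ratio exceeds $1$ by a fixed margin. In particular, $\chi_1$ and $\chi_2$ are bounded away from zero. By (17) and induction, $s_t\ge0$, and for a fixed $c>0$,

$$R_{t+1}\ge(1+c)R_t+c/\sqrt K$$

for as long as $\Delta$ stays at or above $\Delta_*$. During that time (4) keeps $R_t$ bounded. This can last only $O(\log K)$ iterations. □

For example, with $p=0.2$ and $2\%$ of the neurons firing, $\Delta\ge3$ cannot be maintained, however small the fixed load.

For fixed $p$, the bound $\Lambda(\theta_0)/p$ tends to zero with the firing fraction. The heavy-threshold limit, in which [Meilijson and Ruppin, 1996] obtain exponential firing rates, is therefore incompatible with maintaining any fixed performance level. The bound is weak when $p$ is very small, and we make no claim against the TS at moderate thresholds in that case.

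### 5.2 Non-monotone Signals Prevent the Loss

Define $S$ and $S_0$ as before, with $f\ge0$ and with the sigmoid $T=E[x|z]$ of the present model.

**Theorem 6.**

In the firing/quiescent formulation, the first two assertions of Theorem 3 hold with $f^*\propto\max(g_\nu-d,0)$. For fixed $p$ and $u$, both $S^2/\rho$ and $S_0^2/\rho$ tend to $(1-p)/p$ as $\rho\to0$. Theorem 5 is false without monotonicity.

**Proof:**

For the first statement, repeat the proof of Theorem 3. Use $g_\nu$ in place of $|g_\nu|$, the value $\sup T=\sqrt{(1-p)/p}$ in place of $1$, and $\sqrt\rho\,1\{D<0\}$ in place of $-\sqrt\rho\,\mathrm{sign}(D)$.

Clearly $S\le S_0\le\sqrt\rho\,\sup T$. Fix a large $L$. For small $\rho$, let $f=\rho^{-1/2}$ on two intervals of length at most $1$, starting at $L$ and at $-L^2$, with total probability $\rho$. Let $f=0$ elsewhere. Divide the probability between the intervals so that $E[(z-uT)f]=0$, that is, $r=0$. The second interval then carries a share $O(1/L)$, and

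$$E[xf]\ge\sqrt\rho\,\big(T(L)-O(1/L)\big).$$

Letting $L\to\infty$ proves the limits.

For the last statement, choose $u$ with $\Delta>\Delta_*$, and take a smoothed version of this $f$ with firing fraction below $\beta$. At a small enough load, apply Proposition 2(b) with $\Theta$ large, and rescale its functions into $[0,1]$. They satisfy the hypotheses of Theorem 5 other than monotonicity, for suitable $B$ and $q_{\min}$. From a cue with signal-to-noise ratio $u$, they keep $\Delta_t>\Delta_*$ for all $t$, at all large $K$. □

## 6 Summary

The TS solves the one-iteration problem, but an attractor must also keep the other stored memories out. This adds one linear constraint to the optimization, and at low activity it changes the answer. In symmetric-coded networks, monotone firing forgets below a sharp firing fraction, and the optimal signal becomes a thresholded slanted sigmoid. Asymptotically, one ninth of the TS capacity can be retained, and no more. In firing/quiescent networks with $p<1/2$, regular monotone signals under a heavy threshold generate their own intrusion, and performance drops within logarithmically many iterations.

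The results concern independently drawn sparse connections and a common function of the current field. The capacity bounds concern steady performance levels, and do not cover schedules under which performance oscillates. In finite symmetric-coded networks, chance correlations between patterns should supply the contamination assumed in Theorem 1, but this is not proved here.
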